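# How Far a Ripple Can Help: The Radius of Voltage Monotonicity in Meshed AC Networks with Uniform R/X and Fixed Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ripple-type control restores voltages by asking ever more distant agents for assistance. Its guarantee assumes that assistance never lowers a voltage, a premise that was verified for a decoupled power flow model. We determine how far this premise extends under the exact AC equations. The networks considered have arbitrary topology, constant-power injections of arbitrary sign, sources with fixed phasors, and lines with a common impedance angle $\zeta$. Let $\kappa<1$ bound the loading, normalized so that static stability is lost at one, and let $\Theta<\zeta$ bound the phase difference between two buses. Reactive support at one bus is proved to raise the voltage at the other whenever their electrical distance is below $4(\zeta-\Theta)\sqrt{1-\kappa^2}/\kappa-5$. Explicit networks reverse the sign at every positive distance above $4(\zeta-\Theta)/\arctan\kappa-4$. The two bounds differ by $1+O(\kappa)$ and do not depend on network size. Within this radius, ripple-type control meets the lower voltage limits whenever they can be met. Beyond it, the remaining violation is exponentially small in $1/\kappa$, but no deterministic model-free scheme with nondecreasing inputs can always remove it.

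## I. Introduction

After a contingency, voltages may have to be restored before a model of the damaged grid is available. The ripple-type scheme of Singh, Cavraro, Bernstein, and Kekatos [1] is designed for this situation. An agent that reads a low voltage increases its own input. Once saturated, it passes the request to its peers, which do the same. The guarantee rests on one physical premise: support at any bus never lowers the voltage at another. For power systems, [1, Prop. 1] verifies this premise on the decoupled reactive model of [2], where phase angles play no role. Since a request can cross the whole network, one should know how far from the violation the premise survives under the AC equations.

The closest result is due to Dvijotham, Mallada, and Simpson-Porco [3]. For radial networks with uniform R/X, they prove that the high-voltage solution increases with a rotated reactive injection, and they leave meshed networks open. More recently, exact sign thresholds have been derived for a single branch [4], and monotonicity in the slack voltage has been studied for the DistFlow model [5]. Meshed networks can be handled by contraction arguments around the linearized model [6], [7]. However, the corresponding norm estimate has an error that does not decay with distance, whereas the sensitivity does. At loading $\kappa$, it certifies a sign only up to an electrical distance of order $\ln(1/\kappa)$.

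This paper shows that, for uniform R/X and fixed source phasors, the true radius is of order $1/\kappa$. For lossless lines and equal phases it lies between $2\pi/\kappa-5$ and $2\pi/\kappa-4$, up to $O(\kappa)$. Constant-power devices rotate a phasor perturbation as it travels, and support becomes harmful once the rotation is large enough. We bound the rotation for every topology and construct networks that nearly attain the bound. A five-bus example shows that the assumption of fixed source phasors cannot be dropped.

The proof borrows several tools. The geometric mean and log-ratio of two Green's functions come from the theory of optimal Hardy weights [10], [11]. The decomposition of a flow into random paths is standard [12], as are exponential weights for decay estimates [13] and the Riccati proof of Wirtinger's inequality [14]. Here they are combined to reduce a meshed network to a one-dimensional problem without losing the leading constant.

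## II. System Modeling

*Notation:* Symbol $j$ is the imaginary unit, $^*$ denotes entrywise conjugation, and $^H$ conjugate transposition. For complex scalars, $\langle a,b\rangle:=\mathrm{Re}(a^*b)$. The operator $\mathrm{dg}(\cdot)$ forms a diagonal matrix, and $\|\cdot\|$ is the spectral norm.

Consider a connected network whose buses are partitioned into a nonempty set of sources and a set $\mathcal N_L$ of load buses. Bus $n$ has phasor $V_n=v_ne^{j\theta_n}$. Source phasors are fixed. A load bus has $v_n>0$ and a specified injection $S_n=p_n+jq_n$, with no restriction on signs. Line $(m,n)$ has admittance $e^{-j\zeta}b_{mn}$, where $b_{mn}>0$ and $\zeta\in(0,\pi/2]$. Lossless lines correspond to $\zeta=\pi/2$. If $\mathbf B$ is the Laplacian with weights $b_{mn}$, the AC power flow equations are

$$(\mathbf B\mathbf V)_n=e^{j\zeta}S_n^*/V_n^*,\qquad n\in\mathcal N_L.\tag{1}$$

*Distance.* The load block $\mathbf B_{LL}$ is positive definite, and $\mathbf X:=\mathbf B_{LL}^{-1}$ has nonnegative entries. We use the electrical distance of [8], evaluated at no load:

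$$D_{ik}:=\ln\frac{X_{ii}X_{kk}}{X_{ik}^2}.$$

It is infinite exactly when the sources separate $i$ from $k$. Such buses do not affect each other.

*Loading.* At a solution of (1), let $w_n:=e^{j\zeta}S_n^*/(V_n^*)^2$. The *loading is at most* $\kappa$ if

$$\|\mathbf X^{1/2}\,\mathrm{dg}(\mathbf w)\,\mathbf X^{1/2}\|\le\kappa.\tag{2}$$

For instance, $\kappa=\max_m\sum_nX_{mn}|S_n|/v_n^2$ satisfies (2).

*Sensitivities.* Differentiating (1) shows that $\boldsymbol\xi:=\partial\mathbf V_L/\partial q_k$ solves

$$\mathbf B_{LL}\boldsymbol\xi+\mathrm{dg}(\mathbf w)\boldsymbol\xi^*=c\,\mathbf e_k,\qquad c:=-je^{j(\zeta+\theta_k)}/v_k,\tag{3}$$

where $\mathbf e_k$ is the $k$-th unit vector. The left side is a symmetric real-linear map. For lossless lines, it is the Hessian of the energy function [9] in rectangular coordinates. By the Takagi factorization, it is positive definite exactly when the norm in (2) is below one. For lossless lines, real phasors, and purely inductive loads, this is the condition $\mathrm{dg}(\mathbf g_L)+\mathbf B_{LL}\succ0$ of [1, Prop. 1], with $\mathbf w=\mathbf g_L$.

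For $D_{ik}<\infty$, define $\rho_{ik}:=\xi_i/(cX_{ik})$, which equals one at no load. Then

$$\frac{\partial v_i}{\partial q_k}=\mathrm{Re}(e^{-j\theta_i}\xi_i)=\frac{X_{ik}}{v_k}\,\mathrm{Im}\big(e^{j(\zeta+\theta_k-\theta_i)}\rho_{ik}\big).\tag{4}$$

The sign is therefore governed by the argument of $\rho_{ik}$. The next result, proved in the Appendix, controls this argument.

**Proposition 1.** *Consider a solution of (1) with loading at most $\kappa\in(0,1)$, and load buses $i,k$ with $D_{ik}<\infty$.*

*(a) If*

$$\alpha:=\frac{\kappa\,(D_{ik}+5)}{4\sqrt{1-\kappa^2}}<\frac\pi2,$$

*then $2\,\mathrm{Re}\,\rho_{ik}\ge(1+|\rho_{ik}|^2)\cos\alpha$. In particular, $\rho_{ik}\neq0$ and $|\arg\rho_{ik}|\le\alpha$.*

*(b) At every distance,*

$$\Big|\frac{\partial v_i}{\partial q_k}\Big|\le\frac{\sqrt{X_{ii}X_{kk}}}{(1-\kappa)\,v_k}\,e^{-\sqrt{1-\kappa}\,D_{ik}/2}.$$

Suppose also that $|\theta_i-\theta_k|\le\Theta<\zeta$. If $\alpha<\zeta-\Theta$, the angle $\zeta+\theta_k-\theta_i+\arg\rho_{ik}$ lies in $(0,\pi)$. Hence (4) gives

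$$\frac{\partial v_i}{\partial q_k}>0\quad\text{whenever}\quad D_{ik}<R(\kappa,\Theta):=\frac{4(\zeta-\Theta)\sqrt{1-\kappa^2}}{\kappa}-5.\tag{5}$$

For comparison, bounding the Neumann series of (3) in norm gives $|\rho_{ik}-1|\le e^{D_{ik}/2}\kappa/(1-\kappa)$. That estimate says nothing about the sign beyond $D_{ik}=2\ln(1/\kappa)$.

*Remark 1.* Moderately nonuniform R/X ratios can be accommodated. If the admittances are $e^{-j\zeta}b_{mn}(1+j\delta_{mn})$ with real $|\delta_{mn}|\le\delta$, then part (a) and (5) hold with $\kappa+3\delta$ in place of $\kappa$, provided $\kappa+3\delta<1$. The proof is in the Appendix. The factor 3 is not claimed to be optimal.

## III. Problem Formulation

Agents at the load buses add reactive power $\mathbf u$ to the post-contingency injections, subject to $\mathbf 0\le\mathbf u\le\overline{\mathbf u}$. Buses without an actuator have $\overline u_n=0$. Voltages are read at a set $\mathcal Y$ of load buses. Starting from $\mathbf u(0)=\mathbf 0$, the goal is to reach

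$$\mathcal F:=\{\mathbf u:\ \mathbf 0\le\mathbf u\le\overline{\mathbf u},\ \ v_i(\mathbf u)\ge\underline v_i\ \text{ for all } i\in\mathcal Y\}.$$

Let $\varepsilon_n(t)$ be the voltage shortfall $\max\{0,\underline v_n-v_n(\mathbf u(t))\}$ for $n\in\mathcal Y$, and zero elsewhere. Let $\mathbf A$ be the adjacency matrix of a connected communication graph. With positive gains and $\boldsymbol\lambda(0)=\mathbf 0$, the scheme of [1] is

$$\begin{aligned}\hat{\mathbf u}(t+1)&=\mathbf u(t)+\mathrm{dg}(\boldsymbol\eta_1)\boldsymbol\varepsilon(t)+\mathrm{dg}(\boldsymbol\eta_2)\mathbf A\boldsymbol\lambda(t),\\ \boldsymbol\lambda(t+1)&=\max\{\mathbf 0,\ \mathrm{dg}(\boldsymbol\eta_3)(\hat{\mathbf u}(t+1)-\overline{\mathbf u})\},\\ \mathbf u(t+1)&=\min\{\hat{\mathbf u}(t+1),\ \overline{\mathbf u}\}.\end{aligned}\tag{6}$$

Two of its attributes matter here.

- It is *non-retracting*: $\mathbf u(t)$ is nondecreasing.
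- It is *model-free*: its actions depend on limits, readings, and messages, but not otherwise on the network or on where the agents are connected to it.

The monotonicity assumption of [1] will be replaced by the following operating conditions.

**Assumption 1.** Over the control box, the state is a continuous branch of solutions of (1) with loading at most $\kappa\in(0,1)$. Moreover, $v_k\ge v_{\min}>0$ and $|\theta_i-\theta_k|\le\Theta<\zeta$ for every $i\in\mathcal Y$ and every actuator bus $k$.

## IV. The Reach of Ripple-Type Control

Proposition 2 carries the guarantee of [1] over to the AC model, and Proposition 3 shows how little room is left for improvement. The former is proved in the Appendix and the latter in Section V.

**Proposition 2.** *Let Assumption 1 hold and let $\mathcal F\ne\emptyset$. The inputs generated by (6) converge, and at the limit every $i\in\mathcal Y$ satisfies*

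$$v_i\ \ge\ \underline v_i-\sum_{k:\ D_{ik}\ge R(\kappa,\Theta)}\frac{\sqrt{X_{ii}X_{kk}}\;\overline u_k}{(1-\kappa)\,v_{\min}}\;e^{-\sqrt{1-\kappa}\,D_{ik}/2}.\tag{7}$$

*In particular, the limit belongs to $\mathcal F$ if every finite sensor–actuator distance is below $R(\kappa,\Theta)$.*

Because $\sqrt{1-\kappa}\sqrt{1-\kappa^2}\ge1-\kappa$, each exponential in (7) is at most $e^{6-2(\zeta-\Theta)/\kappa}$.

**Proposition 3.** *Fix $\zeta\in(0,\pi/2]$.*

*(a) Let $\kappa\in(0,1)$ and $\Theta\in[0,\zeta)$. For every positive*

$$D>\overline R(\kappa,\Theta):=\frac{4(\zeta-\Theta)}{\arctan\kappa}-4,$$

*there is a network with several sources, loading at most $\kappa$, and all load voltages at $1$ pu, in which two buses have $D_{ik}=D$, $\theta_i-\theta_k=\Theta$, and $\partial v_i/\partial q_k<0$.*

*(b) Let $0<\kappa\le\zeta/8$. There is a network with a single source, loading at most $\kappa$, and $|V_n-1|\le\kappa/(1-\kappa)$ at all buses, in which*

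$$D_{ik}=\frac{4\zeta}{\kappa}+12,\qquad\frac{\partial v_i}{\partial q_k}\le-\frac\kappa2\,e^{-6-2\zeta/\kappa}\sqrt{X_{ii}X_{kk}}.$$

*(c) The network in (b) admits a task with one sensor, two actuators, an arbitrarily small control box, and $\mathcal F\neq\emptyset$, with the following property. Every deterministic, model-free, non-retracting scheme fails to converge to $\mathcal F$ for at least one of the two assignments of agents to the actuator buses.*

The largest valid radius thus lies between $R$ and $\overline R$, and $\overline R-R=1+O(\kappa)$. For lossless lines and $\Theta=0$, the values, rounded outward, are as follows.

| Loading $\kappa$ | 0.05 | 0.1 | 0.2 | 0.5 |
|---|---|---|---|---|
| Support always helps below distance | 120.5 | 57.5 | 25.7 | 5.8 |
| Support can harm above distance | 121.8 | 59.1 | 27.9 | 9.6 |

*Remark 2.* When $\Theta=O(\kappa)$, Proposition 1 and Proposition 3(b) also determine the largest harmful sensitivity. Relative to $\sqrt{X_{ii}X_{kk}}/v_k$, it is $e^{-2\zeta/\kappa}$ up to a factor $O(1/\kappa)$. At light loading, monotonicity can therefore fail, but only by an amount smaller than every power of $\kappa$.

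## V. Test Cases

Both test cases are solved analytically.

### a) A Fan Network Test Case

This case proves Proposition 3. Fix $D>0$ and an integer $N\ge1$, and set $\Delta:=D/(2N)$. Load buses $0,\dots,N$ form a path with unit weights. Bus $n$ is also tied to a source by a spoke of weight

$$\sigma_n:=\begin{cases}e^\Delta-1,&n\in\{0,N\},\\ 2(\cosh\Delta-1),&\text{otherwise.}\end{cases}$$

Multiplication by $\mathbf B_{LL}$ verifies that $X_{mn}=e^{-\Delta|m-n|}/(2\sinh\Delta)$. Thus the end buses $k:=0$ and $i:=N$ have $D_{ik}=D$.

Let $\boldsymbol\Sigma:=\mathrm{dg}(\boldsymbol\sigma)$. Since $0\prec\boldsymbol\Sigma\preceq\mathbf B_{LL}$, the eigenvalues $\chi_0,\dots,\chi_N$ of $\mathbf X\boldsymbol\Sigma$ lie in $(0,1]$. Their sum is

$$\Lambda:=\mathrm{tr}(\mathbf X\boldsymbol\Sigma)=1+N\tanh\frac{D}{4N}.\tag{8}$$

We choose $\mathbf w$ first and realize it by an operating point afterwards. For a real parameter $\tau$, put

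$$\mathbf z:=(\mathbf B_{LL}+j\kappa\boldsymbol\Sigma)^{-1}\mathbf e_k,\qquad w_n:=j\kappa\sigma_ne^{2j(\tau+\arg z_n)}.\tag{9}$$

Condition (2) holds because $|w_n|=\kappa\sigma_n$ and $\boldsymbol\Sigma\preceq\mathbf B_{LL}$. If $\tau=\arg c$, then $w_n(cz_n)^*=j\kappa\sigma_ncz_n$, so $\boldsymbol\xi=c\mathbf z$ solves (3).

For a tridiagonal matrix with off-diagonal entries $-1$, the corner entry of the inverse is the reciprocal of the determinant. Consequently,

$$\rho_{ik}=\frac{\det\mathbf B_{LL}}{\det(\mathbf B_{LL}+j\kappa\boldsymbol\Sigma)}=\prod_{n=0}^N\frac1{1+j\kappa\chi_n}=|\rho_{ik}|e^{-j\psi},$$

where $\psi:=\sum_n\arctan(\kappa\chi_n)$. Concavity of the arctangent and $\chi_n^2\le\chi_n$ give

$$\Lambda\arctan\kappa\le\psi\le\kappa\Lambda,\qquad|\rho_{ik}|\ge e^{-\kappa^2\Lambda/2}.\tag{10}$$

By (4), the sensitivity has the sign of $\sin(\zeta+\theta_k-\theta_i-\psi)$.

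It remains to find phasors satisfying $(\mathbf B\mathbf V)_n=w_nV_n^*$ at the load buses and $\tau=\zeta+\theta_k-\pi/2$. The injections $S_n^*:=e^{-j\zeta}w_n(V_n^*)^2$ then make them a solution of (1) with the prescribed $\mathbf w$.

*Part (a).* As $N\to\infty$, we have $\Lambda\to1+D/4$. Since $D>\overline R$, (10) gives $\psi>\zeta-\Theta$ for large $N$. Decreasing $\kappa$ in (9) if necessary, continuity provides $\psi\in(\zeta-\Theta,\ \zeta-\Theta+\pi)$.

Take $V_n=e^{j\Theta n/N}$ and $\tau=\zeta-\pi/2$. Give spoke $n$ its own source, with phasor $((\mathbf B_{LL}\mathbf V_L)_n-w_nV_n^*)/\sigma_n$. All requirements are met, and $\sin(\zeta-\Theta-\psi)<0$.

*Part (b).* Connect all spokes to one source with phasor $1$. Because $\mathbf X\boldsymbol\sigma=\mathbf 1$, the required equation is

$$\mathbf V_L=\mathbf 1+\mathbf X\,\mathrm{dg}(\mathbf w)\mathbf V_L^*,$$

and its right side is a contraction with constant $\kappa$ in the maximum norm. The solution depends continuously on $\tau$ and satisfies $|V_n-1|\le\kappa/(1-\kappa)$. Since $\kappa<1/5$, it follows that $v_n\le1.25$ and $|\theta_n|\le1.3\kappa$. The intermediate value theorem now supplies $\tau$ with $\tau=\zeta+\theta_k(\tau)-\pi/2$.

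Take $D=4\zeta/\kappa+12$ and $N\ge D^{3/2}/4$. Using $x-x^3/3\le\tanh x\le x$ in (8) gives

$$\zeta/\kappa+3.9\le\Lambda\le\zeta/\kappa+4,\qquad\kappa\Lambda\le2.4.$$

Together with $\arctan\kappa\ge\kappa-\kappa^3/3$, (10) yields $\psi-\zeta\in[3.7\kappa,4\kappa]$ and $|\rho_{ik}|\ge e^{-0.24}$. Hence $\psi-\zeta-\theta_k+\theta_i\in[1.1\kappa,6.6\kappa]$, and its sine is at least $\kappa$. Equation (4) gives $\partial v_i/\partial q_k\le-\kappa X_{ik}/2$. This is the claim, since $X_{ik}=e^{-D/2}\sqrt{X_{ii}X_{kk}}$.

*Part (c).* Place the sensor at $i$ and the actuators at $k$ and $k':=N-1$. Since $D\ge44$, we have $D_{ik'}=D/N<1<R(\kappa,2.6\kappa)$. By (5), support at $k'$ raises $v_i$.

Give both actuators the same capacity, small enough that both sensitivities keep their signs over the box. Let $\underline v_i$ be the voltage attained when $k'$ is saturated and $k$ is idle. Then $\mathcal F$ consists of this one corner.

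Until an input changes, all readings and messages are identical under the two assignments. If no input ever changes, the scheme fails. Otherwise, some agent is among the first to move under both assignments, and under one of them it sits at bus $k$. The move is never retracted, so $\mathbf u(t)$ stays a positive distance from $\mathcal F$. ∎

### b) A Ring Network Test Case

This case shows that (5) fails if a source is replaced by a PV generator, whose angle is free. Consider a lossless ring $o$–$k$–$l$–$g$–$i$–$o$ with unit weights. Bus $o$ has phasor $1$. Generator $g$ has $v_g=1$ and $p_g=7t$ for a small $t>0$. The load buses are $k,l,i$, and their only nonzero injection is $p_l=-8t$. We follow the smooth solution that is flat at $t=0$.

Since $V_i=(1+V_g)/2$, we have $v_i=\cos(\theta_g/2)$. At $t=0$, a small injection $q_k$ gives $v_k=1+2x$ and $v_l=1+x$, where $x=q_k/3+O(q_k^2)$.

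To first order in $t$, line $(m,n)$ carries active power with reactance $1/(v_mv_n)$. The segments $o$–$k$–$l$, $l$–$g$, and $g$–$i$–$o$ thus have reactances $x_1=2-5x+O(x^2)$, $x_2=1-x+O(x^2)$, and $2$. Therefore

$$\frac{\partial\theta_g}{\partial t}\Big|_{t=0}=\frac{2(7x_2-x_1)}{x_1+x_2+2}=2+\frac8{15}q_k+O(q_k^2).$$

At $q_k=0$, this gives $\partial v_i/\partial q_k=-4t^2/15+O(t^3)$.

Now join $i$ and $k$ by a line of weight $t^2/2$. Then $X_{ik}=t^2/6+O(t^4)$. By smoothness in $t$ and in the new weight, the sensitivity changes by $X_{ik}+O(t^3)$ and becomes $-t^2/10+O(t^3)$. The norm in (2) is $16t/3+O(t^2)$, and all angles are $O(t)$. The sign is thus reversed already at $D_{ik}=4\ln(1/\kappa)+O(1)$.

## VI. Conclusions

For AC networks with uniform R/X and fixed source phasors, the distance over which reactive support is certain to help has been located up to an additive $1+O(\kappa)$, for arbitrary topology and injections. Under Assumption 1, ripple-type control retains its guarantee inside this radius and loses only an exponentially small amount outside it. That loss cannot always be avoided by a deterministic model-free scheme that never withdraws support. With PV generators, the radius is at most logarithmic in $1/\kappa$. The optimal constant for nonuniform R/X and the exact additive term remain open.

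## Appendix

We first rewrite (3) as an average over one-dimensional paths. Restrict attention to the connected component of load buses containing $i$ and $k$, on which $\mathbf X$ is entrywise positive. Below, "lines" are lines between its buses. Define

$$h_n:=X_{nk},\quad g_n:=X_{ni},\quad\omega_n:=\sqrt{\frac{g_nh_n}{X_{ik}}},\quad s_n:=\frac12\ln\frac{g_nh_k}{h_ng_k},\quad a_{mn}:=b_{mn}\omega_m\omega_n.$$

Call $s_n$ the *level* of bus $n$. Then $s_k=0$, $s_i=\ell:=D_{ik}/2$, and $b_{mn}h_mg_n/X_{ik}=a_{mn}e^{s_n-s_m}$.

Multiply row $m$ of $\mathbf B_{LL}\mathbf h=\mathbf e_k$ by $g_m/X_{ik}$, and row $m$ of $\mathbf B_{LL}\mathbf g=\mathbf e_i$ by $h_m/X_{ik}$. Subtracting and adding the results gives

$$\sum_nJ_{mn}=1_{m=k}-1_{m=i},\qquad J_{mn}:=2a_{mn}\sinh(s_n-s_m),\tag{11}$$

$$B_{mm}\omega_m^2=\tfrac12(1_{m=k}+1_{m=i})+\sum_na_{mn}\cosh(s_n-s_m).\tag{12}$$

By (11), $J$ is a unit flow from $k$ to $i$. It is acyclic because it runs toward higher levels, so it is a convex combination of paths. Hence there is a random path from $k$ to $i$, with strictly increasing levels, that uses each line with $s_m<s_n$ with probability $J_{mn}>0$. If $i=k$, this path is a single bus. Lines with $s_m=s_n$ are called *flat*. By connectivity, all levels lie in $[0,\ell]$.

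A *field* $F$ consists of a complex value $F_n$ at each bus and, on each non-flat line, a continuous piecewise smooth function on $[s_m,s_n]$ with end values $F_m,F_n$. Along the random path, a field is a function of $s\in[0,\ell]$. With $\mathbb E$ denoting expectation over paths, define

$$\mathcal Q(F):=\tfrac12\big(|F_k|^2+|F_i|^2\big)+\tfrac12\mathbb E\!\int_0^\ell\!\big(|F|^2+|F'|^2\big)+\sum_{\text{flat}}a_{mn}|F_n-F_m|^2,$$

$$\mathcal A(\Phi,F):=\langle\Phi_k,F_k\rangle+\mathbb E\!\int_0^\ell\!\big\langle\Phi+\tfrac12\Phi',F'\big\rangle+\sum_{\text{flat}}a_{mn}\langle\Phi_n-\Phi_m,F_n-F_m\rangle.$$

Let $f$ be the field with bus values $f_n:=\xi_n/(ch_n)$ that satisfies $f''=2f'$ on each non-flat line. Note that $f_i=\rho_{ik}$.

**Lemma 1.** *If fields $\Phi,F,G$ satisfy $F_nG_n=\Phi_nf_n$ at every bus, then*

$$\mathcal A(\Phi,f)-\mathrm{Re}\,\Phi_k\le\kappa\sqrt{\mathcal Q(F)\,\mathcal Q(G)}.$$

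*Proof.* Write $\Delta:=s_n-s_m\ge0$ on each line, and $\omega F$ for the vector with entries $\omega_nF_n$. By (12),

$$(\omega F)^H\mathbf B_{LL}(\omega F)=\tfrac12\big(|F_k|^2+|F_i|^2\big)+\sum_{\text{lines}}E_{mn}(F),$$

where

$$E_{mn}(F):=a_{mn}\big[(|F_m|^2+|F_n|^2)\cosh\Delta-2\langle F_m,F_n\rangle\big].$$

On a flat line, $E_{mn}(F)=a_{mn}|F_n-F_m|^2$. On any other line, $E_{mn}(F)$ is the minimum of $\frac12J_{mn}\int(|F|^2+|F'|^2)$ for the given end values, attained when $F''=F$. Hence

$$(\omega F)^H\mathbf B_{LL}(\omega F)\le\mathcal Q(F).\tag{13}$$

Next, multiplying row $n$ of (3) by $g_n/(cX_{ik})$ yields

$$1_{n=k}(f_k-1)+\sum_ma_{mn}e^{s_n-s_m}(f_n-f_m)=-\frac{c^*}{c}\,w_n\omega_n^2f_n^*.\tag{14}$$

On a non-flat line, $f'(s)=(f_n-f_m)e^{2s-s_m-s_n}/\sinh\Delta$ and $\langle\Phi+\frac12\Phi',f'\rangle=\frac12\langle\Phi,f'\rangle'$. Therefore

$$J_{mn}\int_{s_m}^{s_n}\big\langle\Phi+\tfrac12\Phi',f'\big\rangle=a_{mn}\big\langle e^\Delta\Phi_n-e^{-\Delta}\Phi_m,\ f_n-f_m\big\rangle.$$

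Pair (14) with $\Phi_n$ and sum over $n$. The left side becomes $\mathcal A(\Phi,f)-\mathrm{Re}\,\Phi_k$. The right side is at most $|\sum_nw_n(\omega_nF_n)^*(\omega_nG_n)^*|$, which (2) and (13) bound as claimed. ∎

*Proof of Proposition 1(a).* Put $\nu:=\kappa/(2\sqrt{1-\kappa^2})$ and $L:=\ell+5/2$. Then $\alpha=\nu L<\pi/2$, and in particular $\nu<\pi/5$.

*Step 1: Splitting off the mean.* A function of the level defines a field that has equal values at the two ends of every flat line. Let $\mu(s):=\mathbb Ef(s)$ and $r:=f-\mu$. Then $\mathbb Er(s)=0$. Since all paths share their endpoints, $r_k=r_i=0$ and $\mu(\ell)=\rho_{ik}$.

Let $\Psi$ be a complex and $M$ a real function of the level. Apply Lemma 1 with $F=\Phi=\Psi+Mr$ and $G=f$, and use $2\kappa\sqrt{\mathcal Q(\Phi)\mathcal Q(f)}\le\mathcal Q(\Phi)+\kappa^2\mathcal Q(f)$. All cross terms between functions of the level and the zero-mean fields $r$ and $Mr$ vanish. This leaves

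$$\big[2\mathcal A(\Psi,\mu)-2\,\mathrm{Re}\,\Psi(0)-\mathcal Q(\Psi)-\kappa^2\mathcal Q(\mu)\big]+\big[2\mathcal A(Mr,r)-\mathcal Q(Mr)-\kappa^2\mathcal Q(r)\big]\le0.\tag{15}$$

*Step 2: Making the second bracket nonnegative.* Choose

$$\beta(s):=\nu\cot\big(\nu(s+\tfrac32)\big),\qquad M:=\frac{2\beta+\nu^2}{1+\nu^2},\qquad K:=\frac{\nu^2(4+\nu^2)}{(1+\nu^2)^2}.$$

Then $\beta'=-(\beta^2+\nu^2)$ and $K\ge4\nu^2/(1+4\nu^2)=\kappa^2$. Moreover,

$$\gamma:=2M-M^2-K=\frac{4\beta(1-\beta)-2\nu^2}{(1+\nu^2)^2}.$$

On $[0,\ell]$, the argument of the cotangent lies in $[3\nu/2,\ \pi/2-\nu)$, so $\nu^2\le\beta\le2/3$. The numerator of $\gamma$ is concave in $\beta$. At the two ends of this range it equals $2\nu^2(1-2\nu^2)$ and $8/9-2\nu^2$, both positive. Thus $\gamma>0$.

Set

$$T:=2M+\tfrac12\gamma'+\gamma\beta=\frac{2\beta^2+(4+6\nu^2)\beta+2\nu^4}{(1+\nu^2)^2}.$$

Direct expansion shows that

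$$\gamma\beta^2+M'^2+M^2+K=\frac{(4\beta+4+6\nu^2)(\beta^2+\nu^2)}{(1+\nu^2)^2}=-T'.$$

Comparing the coefficients of $|r'|^2$, $\langle r,r'\rangle$, and $|r|^2$ then verifies the identity

$$\begin{aligned}&4\big\langle Mr+\tfrac12(Mr)',r'\big\rangle-|(Mr)'|^2-|Mr|^2-K\big(|r'|^2+|r|^2\big)\\&\qquad=\gamma|r'-\beta r|^2+\big(T|r|^2\big)'.\end{aligned}$$

Its integral along any path is nonnegative, because $r$ vanishes at both ends. Half of its expected integral is the path contribution to $2\mathcal A(Mr,r)-\mathcal Q(Mr)-K\mathcal Q(r)$. A flat line contributes $a_{mn}\gamma(s_m)|r_n-r_m|^2\ge0$. Since $K\ge\kappa^2$, the second bracket in (15) is nonnegative. The first is therefore nonpositive for every $\Psi$.

*Step 3: Reducing the first bracket.* Define $Y$ on $[0,\ell]$ by

$$Y+Y'=\mu-\tfrac12\mu',\qquad Y(0)=1,$$

and let $d:=\mu-Y$. Extend $Y$ linearly from $Y(\ell)$ to $\mu(\ell)$ on $[\ell,\ell+2]$, and as a constant on $[\ell+2,L]$. Then $Y(L)=\rho_{ik}$ and

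$$I:=\int_0^L|Y'|^2=\int_0^\ell|Y'|^2+\tfrac12|d(\ell)|^2.$$

Integration by parts gives

$$\mathcal A(\Psi,\mu)-\mathrm{Re}\,\Psi(0)=\langle\Psi(\ell),d(\ell)\rangle+\int_0^\ell\langle\Psi-\Psi',Y'\rangle,$$

$$\mathcal Q(\Psi)=|\Psi(\ell)|^2+\tfrac12\int_0^\ell|\Psi-\Psi'|^2.$$

Choose $\Psi$ to solve $\Psi-\Psi'=2Y'$ with $\Psi(\ell)=d(\ell)$. Both expressions then equal $2I$, so Step 2 implies

$$2I\le\kappa^2\mathcal Q(\mu).\tag{16}$$

On $[0,\ell]$, we have $3Y'=2d-d'$ and $3\mu'=2d+2d'$. With $H:=\frac32|\mu|^2-2\langle\mu,d\rangle+2|d|^2$, these relations give

$$|\mu|^2+|\mu'|^2=|Y|^2+4|Y'|^2+H'-|d|^2.$$

Integrate over $[0,\ell]$ and add $|\mu(0)|^2+|\mu(\ell)|^2$. The boundary term at $0$ is $|\mu|^2-H=-\frac12|\mu-2d|^2\le0$. The boundary term at $\ell$ is

$$\tfrac52|\mu|^2-2\langle\mu,d\rangle+2|d|^2=\int_\ell^L\big(|Y|^2+4|Y'|^2\big)-\tfrac23|d(\ell)|^2.$$

Consequently, $2\mathcal Q(\mu)\le\int_0^L|Y|^2+4I$. Together with (16), this yields

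$$\int_0^L\big(|Y'|^2-\nu^2|Y|^2\big)\le0.\tag{17}$$

*Step 4: Conclusion.* Since $\nu L<\pi$, Wirtinger's inequality shows that the functional in (17) is nonnegative on functions vanishing at both ends. For given end values, it is therefore minimized by the solution of $Y''=-\nu^2Y$. With end values $1$ and $\rho_{ik}$, the minimum is

$$\frac{\nu}{\sin\alpha}\Big[(1+|\rho_{ik}|^2)\cos\alpha-2\,\mathrm{Re}\,\rho_{ik}\Big].$$

By (17), this quantity is nonpositive. The bound on the argument follows from $1+|\rho_{ik}|^2\ge2|\rho_{ik}|$. ∎

*Proof of Proposition 1(b).* Let $\epsilon:=1-\sqrt{1-\kappa}$, so that $2\epsilon-\epsilon^2=\kappa$. Take $\Phi:=e^{-2\epsilon s}f$ and $F=G:=e^{-\epsilon s}f$. Then

$$\big\langle\Phi+\tfrac12\Phi',f'\big\rangle=\langle F,F'\rangle+\tfrac12\big(|F'|^2+\kappa|F|^2\big).$$

Integrating and applying Lemma 1 gives

$$\tfrac{1-\kappa}2\big(|F_k|^2+|F_i|^2\big)\le\mathcal A(\Phi,f)-\kappa\mathcal Q(F)\le|F_k|.$$

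Maximizing over $|F_k|$ shows that $|F_i|\le1/(1-\kappa)$, that is, $|\rho_{ik}|\le e^{\epsilon\ell}/(1-\kappa)$. Substitute this and $X_{ik}=e^{-\ell}\sqrt{X_{ii}X_{kk}}$ into (4). ∎

*Proof of Remark 1.* Equation (3) gains the term $j\mathbf B^\delta_{LL}\boldsymbol\xi$, where $\mathbf B^\delta$ is the Laplacian with weights $b_{mn}\delta_{mn}$. This term is skew-Hermitian, so the system remains nonsingular. Part (a) used Lemma 1 only with $F=\Phi$ and $G=f$. It therefore suffices to prove

$$\Big|\sum_{m,n}(\omega_n\Phi_n)^*B^\delta_{nm}\,e^{s_n-s_m}\,\omega_mf_m\Big|\le3\delta\sqrt{\mathcal Q(\Phi)\mathcal Q(f)}.$$

Without the exponentials, the sum is bounded by $\delta\sqrt{\mathcal Q(\Phi)\mathcal Q(f)}$, by (13) and $\pm\mathbf B^\delta_{LL}\preceq\delta\mathbf B_{LL}$. The remainder on each non-flat line is

$$-\delta_{mn}a_{mn}\big[(e^\Delta-1)\Phi_n^*f_m+(e^{-\Delta}-1)\Phi_m^*f_n\big].$$

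In the coordinates $\sqrt{a_{mn}(\cosh\Delta\mp1)/2}\,(F_n\pm F_m)$, the quantity $E_{mn}(F)$ is the squared Euclidean norm. The remainder becomes $\delta_{mn}$ times a $2\times2$ form with entries of modulus $1$, $1$, $1$, and $\tanh^2(\Delta/2)$. It is thus at most $2\delta\sqrt{E_{mn}(\Phi)E_{mn}(f)}$ in modulus. Summing over lines and applying the Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Proposition 2.* As observed in [1], the inputs are nondecreasing and bounded, so they converge. If the limit is in $\mathcal F$, then (7) holds.

Otherwise, some shortfall $\varepsilon_n(t)$ has a positive limit, and $\hat u_n(t+1)-u_n(t)$ is eventually bounded away from zero. Any agent with this property saturates in finite time. Its beacon $\lambda_n(t)$ is then bounded away from zero, so its neighbors inherit the property. By connectivity, the limit is $\overline{\mathbf u}$.

The branch in Assumption 1 is smooth by the implicit function theorem. Integrate $\nabla v_i$ along the segment from any point of $\mathcal F$ to $\overline{\mathbf u}$. Coordinate $k$ increases by at most $\overline u_k$ along this segment. By (5), actuators with $D_{ik}<R$ contribute nonnegatively, and Proposition 1(b) bounds the others. This gives (7). ∎
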